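# The Sharp Distinguishability Threshold of Diffusion-Based Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A diffusion-based classifier scores the nodes of a graph by combining the first $K$ landing probabilities of random walks started at labeled nodes. Berberidis, Nikolakopoulos and Giannakis proposed choosing $K$ through the $\gamma$-distinguishability threshold $K_\gamma$, and proved that $K_\gamma\le\log(2B/\gamma)/\min\{\mu_2,2-\mu_N\}$. Here $\mu_2$ and $2-\mu_N$ are the spectral gaps at the two ends of the spectrum, and $B$ measures degree imbalance. This paper determines the worst-case order of $K_\gamma$ in all four quantities, up to absolute constants, for both unweighted and weighted graphs. In particular, $K_\gamma=O(\gamma^{-4}/(2-\mu_N))$ on unweighted graphs, regardless of their size, their degrees and $\mu_2$. On weighted graphs the degrees cannot be removed, but their asymptotic cost is only $\log B/\log\log B$, with no spectral factor. The main tool is a degree-free bound on the resolvent of the walk.

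## I. Introduction

Personalized PageRank, the heat kernel and adaptive diffusions all classify nodes through weighted sums of landing probabilities. Each additional step costs a pass over the edges, and for an adaptive diffusion it also adds a parameter. One therefore wants to know when a further step has little effect on the output.

Berberidis, Nikolakopoulos and Giannakis [1] formalized this question through the threshold $K_\gamma$, recalled in Section II. Up to rounding, their Theorem 1 states that
$$K_\gamma\le\frac{1}{\min\{\mu_2,2-\mu_N\}}\log\frac{2B}{\gamma}.\tag{1}$$
Their proof waits until the walks of both classes are nearly stationary. The bound thus deteriorates on graphs with pronounced communities (small $\mu_2$) or with hubs (large $B$).

We show that $K_\gamma$ can be far smaller than the time needed to mix. On unweighted graphs neither a small $\mu_2$ nor a large $B$ can make it diverge. We give a bound in the parameters of (1), and prove that it is attained up to an absolute factor whenever the gap parameters and the normalized tolerance are below an absolute constant.

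Section II sets up the problem, and Section III states the main results. Section IV gives the estimates behind them. Section V discusses earlier work, and Section VI concludes. Proofs are in the Appendix.

**Notation.** The Euclidean norm is $\|\cdot\|$, the canonical vectors are $e_i$, and $t_+=\max\{t,0\}$. Positive absolute constants are denoted by $c,C$. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$.

## II. Problem Statement and Modeling

Let $W$ be the symmetric nonnegative weight matrix of a connected, non-bipartite graph on $N$ nodes. The graph is *unweighted* if all $W_{ij}\in\{0,1\}$. Put $d_i=\sum_jW_{ij}$, $D=\operatorname{diag}(d_i)$ and $H=WD^{-1}$. The normalized Laplacian has eigenvalues $0=\mu_1<\mu_2\le\dots\le\mu_N<2$ and orthonormal eigenvectors $q_1,\dots,q_N$. The eigenvalues of $H$ are $\lambda_n=1-\mu_n$. Throughout, $\mu,\nu\in(0,1]$ satisfy
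$$\mu\le\mu_2,\qquad \nu\le2-\mu_N.$$

Let $p_\pm$ be the uniform distributions on the labeled sets $\mathcal L_\pm$ of two classes, and let $x=p_+-p_-$. A classifier with coefficients $\theta$ in the probability simplex outputs $y=\sum_{k=1}^K\theta_kH^kx$. Replacing step $K$ by step $K+1$ gives an output $\check y$ with $y-\check y=\theta_KH^K(I-H)x$. Hence $\max_\theta\|y-\check y\|=\Delta_K$, where
$$\Delta_k=\|a_k\|,\qquad a_k=H^k(I-H)x.$$

**Definition 1** ([1], uniformly in $\theta$). The $\gamma$-distinguishability threshold is $K_\gamma=\min\{K\ge1:\Delta_K\le\gamma\}$.

This is the quantity bounded in the proof of (1). With $d_{\min\pm}=\min_{i\in\mathcal L_\pm}d_i$, the imbalance in (1) is
$$B=\sqrt{\frac{d_{\max}}{d_{\min+}|\mathcal L_+|}}+\sqrt{\frac{d_{\max}}{d_{\min-}|\mathcal L_-|}}.$$
The matrix $H$ is self-adjoint for the norm $\|v\|_*=\sqrt{d_{\max}}\,\|D^{-1/2}v\|$. This norm dominates $\|v\|$, and $\|p_+\|_*+\|p_-\|_*\le B$.

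## III. The Sharp Threshold

Define
$$\varepsilon=\frac{\gamma}{\min\{1,B\}},\qquad L=\log(e+B),\qquad \Lambda=\min\Big\{L,\ \frac1{\varepsilon^4}+\frac{\mu}{\varepsilon\nu}\Big\},$$
$$\Phi=\frac{\Lambda+\log(1+\mu/\varepsilon)}{\mu+\varepsilon\Lambda^{3/4}}+\frac{\Lambda}{\mu+\nu}+\frac{\log(1/\varepsilon)}{\nu},\qquad \Psi=\frac{L}{\log(2+L\varepsilon^4)}.$$

**Theorem 1.** *Let $\varepsilon\le1/2$. Then $K_\gamma\lesssim\Phi$ on unweighted graphs, and $K_\gamma\lesssim\Phi+\Psi$ on weighted graphs.*

The next theorem shows that neither bound can be improved.

**Theorem 2.** *There is an absolute $c_*>0$ with the following property. Let $B,\gamma,\mu,\nu$ be positive numbers with $\mu,\nu,\varepsilon\le c_*$. Then some labeled simple unweighted graph with imbalance at most $B$, $\mu_2\ge\mu$ and $2-\mu_N\ge\nu$ has $K_\gamma\gtrsim\Phi$. Some weighted graph satisfying the same constraints has $K_\gamma\gtrsim\Phi+\Psi$.*

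### A. Limiting behavior

We have $\log(2B/\gamma)\asymp L+\log(1/\varepsilon)$. For the largest admissible $\mu$ and $\nu$, the sum $\Phi+\Psi$ is therefore at most a constant times the right side of (1). The two have the same order when $\mu\asymp\nu$ and $L\le\varepsilon^{-4}$. The gain is unbounded in each of the following limits.

*Large degrees, unweighted graphs.* For every $B$ and every $\gamma\le1/2$,
$$K_\gamma\lesssim\frac1{\nu\gamma}+\frac1{(\mu+\nu)\gamma^4}\lesssim\frac1{\nu\gamma^4}.\tag{2}$$

*Vanishing $\mu_2$.* On every weighted graph,
$$K_\gamma\lesssim\frac{L^{1/4}}{\varepsilon}+\frac{L+\log(1/\varepsilon)}{\nu}.\tag{3}$$

*Large degrees, weighted graphs.* Fix small $\mu,\nu,\gamma$ and let $B\to\infty$. The worst-case threshold is eventually of order $\log B/\log\log B$, with constants independent of $\mu,\nu,\gamma$.

By Theorem 2, the exponent $4$ in (2) and the exponent $1/4$ in (3) are optimal.

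### B. On the choice of K

On unweighted graphs, only near-bipartiteness can make the threshold diverge at a fixed tolerance. Note that $\Delta_k$ need not be monotone, and Definition 1 concerns the first step at which it is small. Proposition 2 below gives more: by Markov's inequality applied to (6), most steps in every sufficiently late window $[T,2T)$ have small $\Delta_k$.

## IV. Estimates Robust to Degree Imbalance

Passing from $\|\cdot\|_*$ to the Euclidean norm costs a factor $B$. We avoid this loss by estimating the resolvent directly. Write
$$g(\zeta)=(\zeta I-H)^{-1}x,\qquad\zeta=\rho e^{\mathrm i\omega},\qquad\sigma=|\sin\omega|.$$

**Proposition 1.** *There is an absolute $c_0\in(0,1]$ such that the following hold for $\sigma>0$ and $\rho\le2$.*

*(a) On unweighted graphs, $\|g\|\lesssim1/\sigma$ whenever $\rho>1$.*

*(b) On weighted graphs, $\|g\|\lesssim1/\sigma+(\rho-1)^{-1/2}$ whenever $\rho>1$.*

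*(c) Let $0<s\le1/2$ and $\eta=c_0s\log(1+\sigma/\sqrt s)$. On weighted graphs, $\|g\|\lesssim e^{2sL}(1/\sigma+\eta^{-1/2})$ whenever $\rho\ge1-\eta/2$.*

**Remark 1.** The sequence $H^k(I-H^2)x$ has generating function $(1-\zeta^2)g+(\zeta I+H)x$. Letting $\rho\downarrow1$ in (a) and using Parseval's identity shows that, on unweighted graphs,
$$\sum_{k\ge0}\|H^{k+2}x-H^kx\|^2\le C.\tag{4}$$

Contour integration turns Proposition 1 into bounds on $\Delta_k$.

**Proposition 2.** *For every integer $T\ge CL$,*
$$\sum_{k\ge T}\Delta_k^2\lesssim\frac{\sqrt L}{T}+\frac{B^2}{\nu}e^{-c\nu T}.\tag{5}$$
*For every integer $T\ge1$,*
$$\frac1T\sum_{T\le k<2T}\Delta_k\lesssim\frac1{\nu T}+\frac1{((\mu+\nu)T)^{1/4}}+\frac{e^{CL/T}}{T^{1/4}}.\tag{6}$$
*On unweighted graphs the last term of (6) can be omitted.*

## V. Contributions in Context of Prior Works

The threshold and the bound (1) are due to [1]. We know of no earlier degree-free bound on $K_\gamma$, and of no matching lower bound. Huang et al. [5] give node-dependent diffusion lengths, which again involve the absolute spectral gap and a logarithm of degree quantities. Kloumann et al. [6] and Li et al. [7] study the information carried by landing probabilities in random graph models, whereas our bounds hold for each fixed graph.

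Gap-free estimates for differences of powers of a reversible chain are classical in the stationary $L^2$ norm; see Stein [10] and Hermon and Peres [4]. Applied here, the stationary-norm estimate gives $K_\gamma\lesssim B/\gamma+\nu^{-1}\log(2B/\gamma)$. For large $B$, (3) replaces the factor $B$ by $(\log B)^{1/4}$, and (2) has no dependence on $B$.

Several ingredients come from earlier work. The first case of Step 4 in Appendix A is a discrete form of the $L^p$ sector estimate of Liskevich and Perelmuter [8]. Taking $p$ close to $1$ to obtain logarithmic dependence is a device used by Norris, Peres and Zhai [9] for hitting probabilities. Biased birth-and-death chains serve as extremal examples in [4] and [9]. Our weighted example uses the nearly deterministic motion that also drives Chiclana's hitting-time counterexample [2]. We claim no novelty for the elementary spectral facts (14) and (17).

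The new ingredients are the level-set estimate (11), its sharpening to Proposition 1(a), and their use to determine the order of the threshold.

## VI. Conclusions

We determined the worst-case order of the distinguishability threshold in the parameters of [1]. It stays bounded as the degrees grow on unweighted graphs, and grows like $\log B/\log\log B$ on weighted ones. The absolute constants were not optimized, so (1) may still be numerically smaller on a given network. Finding good explicit constants is a natural next step.

## Appendix

Auxiliary symbols are local to each subsection.

### A. Proof of Proposition 1

Let $0\le s\le1/2$, $p=1+s$ and $\rho\ge1/2$, with the convention $0^0=1$. Sums over pairs run over ordered pairs. Write $g_i=d_ir_ie^{\mathrm i\phi_i}$ with $r_i\ge0$, and put $\delta_{ij}=\phi_j-\phi_i$ and $\alpha_{ij}=\delta_{ij}-\omega$. The resolvent equation becomes
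$$\zeta d_ir_i=\sum_jW_{ij}r_je^{\mathrm i\delta_{ij}}+x_ie^{-\mathrm i\phi_i}.\tag{7}$$
Define
$$m_i=d_ir_i^p,\quad M=\sum_im_i,\quad X=\sum_i|x_i|r_i^s,\quad A=X+(1-\rho)_+M,$$
$$E=\sum_{r_i<r_j}W_{ij}(r_j-r_i)(r_j^s-r_i^s),\qquad U=\sum_{i,j}W_{ij}\min\{r_i,r_j\}^p.$$
Note that $\sum_{i,j}W_{ij}r_i^sr_j=M-E$.

**Step 1: Basic estimates.** Multiply (7) by $e^{-\mathrm i\omega}r_i^s$, sum over $i$, and take real parts. This gives
$$E+\sum_{i,j}W_{ij}r_i^sr_j(1-\cos\alpha_{ij})\le A.$$
The average of $1-\cos\alpha_{ij}$ and $1-\cos\alpha_{ji}$ is $1-\cos\omega\cos\delta_{ij}\ge\sigma^2/2$. Therefore
$$E\le A,\qquad\sigma^2U\le2A,\qquad\sum_{i,j}W_{ij}r_i^sr_j\sin^2\alpha_{ij}\le2A.\tag{8}$$
For $\tau>0$ let $\mathcal C_\tau=\{(i,j):r_i\le\tau<r_j\}$. Taking moduli in (7) and summing over the nodes with $r_i>\tau$ yields
$$F(\tau):=\sum_{\mathcal C_\tau}W_{ij}(r_j-r_i)\le A\tau^{-s}.\tag{9}$$

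**Step 2: Heavy nodes.** Multiply (7) by $r_i$, sum over $r_i\le\tau$, and take imaginary parts. Pairs inside this set cancel, so
$$\rho\sigma\sum_{r_i\le\tau}d_ir_i^2\le\sum_{\mathcal C_\tau}W_{ij}r_ir_j|\sin\delta_{ij}|+Y_0(\tau),\qquad Y_0(\tau)=\sum_{r_i\le\tau}|x_i|r_i.$$
For $r_i<r_j$ put $\kappa_{ij}=\sigma r_i/r_j+|\sin\alpha_{ij}|$. Then $r_j|\sin\delta_{ij}|\le\sigma(r_j-r_i)+r_j\kappa_{ij}$. With $Y_1(\tau)=\sum_{\mathcal C_\tau}W_{ij}r_ir_j\kappa_{ij}$, (9) gives
$$\frac12\sum_{r_i\le\tau}d_ir_i^2-A\tau^{1-s}\le\frac{Y_0(\tau)+Y_1(\tau)}{\sigma}.\tag{10}$$

We estimate the right side in $L^2((0,\infty),\tau^{2s-3}d\tau)$. By Minkowski's inequality, $Y_0$ has norm at most $X\le A$. By Cauchy–Schwarz,
$$Y_1(\tau)^2\le F(\tau)\sum_{\mathcal C_\tau}W_{ij}\frac{r_i^2r_j^2\kappa_{ij}^2}{r_j-r_i}.$$
For $0<r_i<r_j$ we have $\int_{r_i}^{r_j}\tau^{s-3}d\tau\le r_i^{s-2}(r_j-r_i)/r_j$. Hence (8) and (9) imply
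$$\int_0^\infty Y_1^2\,\tau^{2s-3}d\tau\le A\sum_{r_i<r_j}W_{ij}r_i^sr_j\kappa_{ij}^2\le A(2\sigma^2U+4A)\le8A^2.$$

Call $i$ *heavy* if $m_i>8A$, and *light* otherwise. For heavy $i$ and $\tau\in[r_i,2r_i]$,
$$\tfrac12d_ir_i^2-A\tau^{1-s}\ge\tfrac14r_i^{1-s}m_i.$$
The square of the right side of (10) is therefore at least
$$\frac1{16}\sum_{i\text{ heavy}}r_i^{2-2s}m_i^2\,\mathbf 1_{[r_i,2r_i]}(\tau).$$
Integrating against $\tau^{2s-3}d\tau$ gives
$$\sum_{i\text{ heavy}}m_i^2\lesssim\frac{A^2}{\sigma^2},\qquad\text{and hence}\qquad\|m\|\lesssim\frac A\sigma+\sqrt{AM}.\tag{11}$$

**Step 3: Parts (a) and (b).** Take $s=0$ and $\rho>1$. Then $m_i=|g_i|$, $A=\|x\|_1\le2$, and $M=\|g\|_1\le2/(\rho-1)$. Thus (11) proves (b).

For (a) it remains to treat the light nodes. By (7), $m_i\le|x_i|+I_i+J_i$, where
$$I_i=\sum_{j:\,r_j>2r_i}W_{ij}r_j,\qquad J_i=\sum_{j:\,r_j\le2r_i}W_{ij}r_j.$$
A light node has $m_i\le16$, so $m_i^2\le3(x_i^2+I_i^2+16J_i)$. By (8), $\sum_iJ_i\le2U\lesssim\sigma^{-2}$.

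Now let the graph be unweighted. If $j$ has a neighbor $i$ with $r_i\ge r_j/2$, the pair $(j,i)$ contributes at least $r_j/2$ to $U$. Otherwise (7) gives $r_j\le d_jr_j\le2|x_j|$. Thus $\sum_jr_j\le2U+4\lesssim\sigma^{-2}$.

Expand $I_i^2$, order each pair of neighbors $j,l$ so that $r_j\le r_l$, and use $W_{ij}\le1$. We obtain
$$\sum_iI_i^2\le2\sum_{j:\,r_j>0}r_j\sum_{\substack{i,l:\ r_i<r_j/2\\ r_l\ge r_j}}W_{il}r_l\le4\sum_{j:\,r_j>0}r_jF(r_j/2)\lesssim\sigma^{-2}.$$
This proves (a).

**Step 4: Part (c).** Let $s>0$ and $Q=\sigma/\sqrt s$. We first show that $M\le A/\eta$ if $c_0$ is small enough.

Suppose $Q\le1$. Multiply (7) by $r_i^s$, sum, and take imaginary parts. For $r_i<r_j$ we have
$$0\le r_i^sr_j-r_j^sr_i\le r_i^s(r_j-r_i),\qquad r_j^s-r_i^s\ge s\,r_i^s(r_j-r_i)/r_j.$$
Cauchy–Schwarz and (8) then give
$$\frac{\sigma M}2\le X+\sum_{r_i<r_j}W_{ij}r_i^s(r_j-r_i)(\sigma+|\sin\alpha_{ij}|)\le A+\sqrt{A/s}\,\big(\sigma\sqrt M+\sqrt{2A}\big).$$
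Hence $M\lesssim A/s+A/(\sigma\sqrt s)\lesssim A/(sQ)$, which suffices.

Suppose $Q>1$. For all $t\in[0,1]$,
$$(1-t)(1-t^s)+\sigma^2t^2\gtrsim s\log(1+Q).$$
Indeed, for $t\ge(1+Q)^{-1/2}$ the second term is at least $sQ/2$. For smaller $t$ the first term suffices, because $s\log(1+Q)\le1$. Apply this with $t=r_i/r_j\le1$, multiply by $W_{ij}r_j^p$, and sum. The result is $s\log(1+Q)M\lesssim E+\sigma^2U\le3A$, as required.

Now let $\rho\ge1-\eta/2$, which implies $\rho\ge1/2$. From $M\le A/\eta\le X/\eta+M/2$ we get $M\le2X/\eta$ and $A\le2X$. Rescaling $W$ changes neither $g$ nor $B$, so assume $d_{\max}=1$. Hölder's inequality gives $X\le bM^{s/p}$, where
$$b^p:=\sum_i|x_i|^pd_i^{-s}\le\|x\|_1^{1-s}\|x\|_*^{2s}\le2B^{2s}.$$
Thus $M^{1/p}\le2b/\eta$ and $A\lesssim b^p\eta^{-s}$.

Put $R=1/\sigma+\eta^{-1/2}$, so that $\|m\|\lesssim AR$ by (11). Since $|g_i|^p\le m_i$, another application of Hölder's inequality gives
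$$\|g\|^p\le\|m\|^{1-s}M^s\lesssim AR^{1-s}\eta^{-s}\lesssim(bR)^p(R\eta)^{-2s}.$$
Finally, $R\eta=\eta/\sigma+\sqrt\eta\gtrsim\sqrt s$, by the first term if $Q\le1$ and by the second otherwise. So $(R\eta)^{-2s}\lesssim1$, and $b\le2e^{2sL}$ completes the proof. ∎

### B. Proof of Proposition 2

The entries of $x$ sum to zero, so all poles of $g$ lie in $[-1+\nu,1-\mu]$. For any contour winding once around this interval,
$$a_k=\frac1{2\pi\mathrm i}\oint\zeta^k(1-\zeta)g(\zeta)\,d\zeta.\tag{12}$$
Our contours have the form $\zeta=\rho(\omega)e^{\mathrm i\omega}$ with $|d\zeta/d\omega|\lesssim1$.

The Hardy–Littlewood radial maximal theorem [3, Thm. 1.9] states that
$$\int_0^{2\pi}\sup_{0\le t\le1}\Big|\sum_{k\ge0}c_kt^ke^{\mathrm ik\omega}\Big|^2d\omega\lesssim\sum_k|c_k|^2$$
for every finite sequence $(c_k)$. By duality in each coordinate, if $\rho(\omega)\le\rho_0$ and $f$ is vector-valued, then
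$$\sum_{k\ge0}\rho_0^{-2k}\Big\|\int\zeta^kf(\omega)\,d\omega\Big\|^2\lesssim\int\|f\|^2d\omega.\tag{13}$$

**Proof of (5).** Take $\rho=1-h$, where for a small absolute $c_1\le1/4$,
$$h=\begin{cases}c_1\sigma\max\{L^{-1/2},\sigma\},&\cos\omega\ge0,\\ c_1\max\{\nu,\sigma\},&\cos\omega<0.\end{cases}$$
By (12) and (13), the left side of (5) is at most a constant times $\int e^{-2Th}|1-\zeta|^2\|g\|^2d\omega$.

For $\cos\omega\ge0$, use Proposition 1(c) with $s=\frac12\max\{1/L,\sigma^2\}$. Here $\eta\asymp\sigma\sqrt s\gtrsim\sigma^2$, and $h\le\eta/2$ for small $c_1$. Since $|1-\zeta|\lesssim\sigma$, we get $|1-\zeta|\,\|g\|\lesssim e^{L\sigma^2}$. If $T\ge2L/c_1$, the integrand is $O(e^{-Th})$. As $h\ge c_1\sigma/\sqrt L$, this half contributes $O(\sqrt L/T)$.

For $\cos\omega<0$, the distance from $\zeta$ to $[-1+\nu,1]$ is at least $c\max\{\nu,\sigma\}$. If $\sigma\ge\nu/2$, this follows from the imaginary part. Otherwise $\operatorname{Re}\zeta\le-1+\nu/2$. Self-adjointness now gives $\|g\|\lesssim B/\max\{\nu,\sigma\}$, so this half contributes $O(B^2e^{-2c_1\nu T}/\nu)$.

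**Proof of (6).** Put $\beta=\mu+\nu$. We begin by showing that
$$1+\lambda_{N-1}\gtrsim\beta.\tag{14}$$
Use expectations and inner products under the stationary distribution. Let $f_1,f_2$ be orthonormal eigenfunctions of $H^{\mathsf T}$ for $\lambda_N,\lambda_{N-1}$, and let $f=f_1\cos t+f_2\sin t$. The average of $\mathbb E|f|$ over $t$ is $\frac2\pi\mathbb E\sqrt{f_1^2+f_2^2}\le2\sqrt2/\pi$. For some $t$, therefore,
$$(1-8/\pi^2)\mu\le\mu\operatorname{Var}|f|\le\langle|f|,(I-H^{\mathsf T})|f|\rangle\le\langle f,(I+H^{\mathsf T})f\rangle\le1+\lambda_{N-1}.$$
Together with $1+\lambda_{N-1}\ge\nu$, this proves (14).

*Separating $\lambda_N$.* Let $\xi_{i,t}=\sum_jx_j\Pr_j\{\text{the first visit to }i\text{ is at time }t\}$, so that $\sum_{t\ge0}|\xi_{i,t}|\le2$. Decomposing at the first visit gives, for $|\zeta|>1$,
$$g_i=\Big(\sum_t\xi_{i,t}\zeta^{-t}\Big)\sum_{n=1}^N\frac{q_n(i)^2}{\zeta-\lambda_n}.$$
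Let $g^\circ$ be the term with $n=N$. If $\lambda_N>0$, which requires self-loops, set $g^\circ=0$ instead.

Put $\rho_0=1+1/T$, and define $a_k^\circ$ by (12) with $g^\circ$ on the circle $|\zeta|=\rho_0$. When $\lambda_N\le0$ we have $a_k^\circ=w_k-w_{k+1}$, where $w_k(i)=q_N(i)^2\sum_{t\le k}\xi_{i,t}\lambda_N^{k-t}$. In either case,
$$\sum_k\|a_k^\circ\|_1\le4/\nu.\tag{15}$$
On this circle, $\|g\|_1\le2T$ and $\|g^\circ\|_1\le2\min\{T,1/\sigma\}$.

Let $\sigma_0=\sqrt{\beta/(2T)}$, and let $\mathcal J$ be the arc of the circle where $\cos\omega<0$ and $\sigma\le\sigma_0$. On $\mathcal J$, (14) gives $\|g-g^\circ\|_\infty\lesssim1/\beta$. Multiplying by the $\ell_1$ bound gives $\|g-g^\circ\|^2\lesssim T/\beta\asymp\sigma_0^{-2}$ there.

*The contour for $g$.* On unweighted graphs use the same circle. Proposition 1(a) gives $\|g\|\lesssim\min\{T,1/\sigma\}$ on it.

On weighted graphs put $Q=2e^{8L/(c_0T)}$ and $s=\sigma^2/Q^2$. Then $\eta=c_0s\log(1+Q)$ satisfies $\eta\le\sigma^2$ and $2sL\le T\eta/4$. Use the contour
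$$\rho=\rho_0-\tfrac12(\eta-1/T)_+,$$
which contains $\mathcal J$. Apply Proposition 1(b) where $\eta\le1/T$. Elsewhere apply Proposition 1(c), noting that there $1/\sigma\le\eta^{-1/2}\le\sqrt T$ and $\rho^T\lesssim e^{-T\eta/2}$. Along the whole contour we obtain
$$\rho^T\|g\|\lesssim\min\{T,1/\sigma\}+\sqrt T\,e^{-T\eta/4}.$$

*Summation.* Write $a_k-a_k^\circ$ as three integrals: that of $g-g^\circ$ over $\mathcal J$, and those of $g$ and $-g^\circ$ over the remainders of their contours. Apply (13) to each, absorbing $\zeta^T$ into $f$. We have $|1-\zeta|\lesssim\sigma+1/T$ when $\cos\omega\ge0$, and $\sigma>\sigma_0$ on the rest of the complement of $\mathcal J$. Hence
$$\sum_{T\le k<2T}\|a_k-a_k^\circ\|^2\lesssim\frac1{\sigma_0}+T\int e^{-T\eta/2}d\omega\lesssim\sqrt{T/\beta}+Q\sqrt T.$$
The last term is absent on unweighted graphs. Cauchy–Schwarz and (15) give (6). ∎

### C. Proof of Theorem 1

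For any vector $v$ and $k\ge1$, self-adjointness gives
$$\|H^k(I-H)v\|\le\|v\|_*\max\Big\{\sup_{t\ge\mu}te^{-kt},\ 2e^{-\nu k}\Big\}.\tag{16}$$
The supremum is at most $1/k$, and it equals $\mu e^{-\mu k}$ for $k\ge1/\mu$. For $B<1$, taking $v=x$ proves (3). For $B\ge1$, (3) follows from (5) by averaging over $[T,2T)$. The bound (2) follows directly from (6).

The spectral measure of $p_\pm$ for $\|\cdot\|_*$ has total mass at most $B^2$. Its mass at $1$ is $d_{\max}/\sum_id_i\le1$. Its odd moments are nonnegative, because $H$ and $p_\pm$ are entrywise nonnegative. So the negative spectrum contributes no more than the positive spectrum to the absolute moment of order $2k+1$. It follows that
$$\|H^{k+1}p_\pm\|_*^2\le2+2B^2e^{-2\mu k}.\tag{17}$$
Thus $v=H^{\lceil L/\mu\rceil+1}x$ has $\|v\|_*\le\min\{4,B\}$, and (16) yields
$$K_\gamma\lesssim\frac{L+\log(1+\mu/\varepsilon)}\mu+\frac{\log(1/\varepsilon)}\nu.\tag{18}$$

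Suppose $\Lambda=L$. If $\mu\ge\nu$ or $\mu\ge\varepsilon L^{3/4}$, the right side of (18) is $O(\Phi)$. Otherwise the right side of (3) is $O(\Phi)$.

Suppose $\Lambda<L$. Then $B>1$, $\varepsilon=\gamma$, $u:=L\gamma^4\ge1$, and
$$\frac\Lambda{\mu+\nu}\ge\max\Big\{\frac1{\nu\gamma},\ \frac1{(\mu+\nu)\gamma^4}\Big\}.$$
For $T\ge C'\Phi$ with $C'$ large, the first two terms of (6) are an arbitrarily small multiple of $\gamma$. This settles the unweighted case. If also $T\ge C'\Psi$ and $C'\ge8C$, the third term is at most
$$\gamma\,(2+u)^{1/8}\Big(\frac{\log(2+u)}{C'u}\Big)^{1/4}\lesssim\gamma\,(C')^{-1/4}.$$
Hence some $k\in[T,2T)$ has $\Delta_k\le\gamma$. ∎

### D. Proof of Theorem 2

It suffices to treat $B\ge B_0$, for a large absolute $B_0$. Indeed, replace $W$ by $W\otimes\mathbf 1\mathbf 1^{\mathsf T}$ with $\mathbf 1\in\mathbb R^m$, and label all copies of each labeled node. This adds only zero eigenvalues to $H$, and divides both the imbalance and every $\Delta_k$ by $\sqrt m$. For $B<B_0$, apply it with $m=\lceil(B_0/B)^2\rceil$ to the example for $B_0$ and tolerance $\gamma\sqrt m\asymp\varepsilon$.

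So let $\varepsilon=\gamma$, and put $n_B=\lfloor\log_2(B/100)\rfloor\asymp L$. Absolute constants are chosen in the following order: $r_0$ small, then $B_0$ and $C_1$ large, then $C_2$ large, and finally $c_*$ small.

**Step 1: Building blocks.** Fix $n\ge1$, a rational *rate* $r\in(0,r_0]$, and an integer $J$ that makes all the counts below multiples of $6$. An *arm* has hubs $-n,\dots,n$. The indices $\pm(n+1)$ both denote a sink $o$.

- For $-n-1\le i\le n$, add $\frac85rJ4^i$ connector nodes, each adjacent to $i$ and $i+1$.
- Give hub $i$ a further $(1-2r)J4^i$ leaves, so that its degree is $J4^i$.

This is a *periodic* arm. In an *aperiodic* arm we also join the leaves of each hub by a perfect matching, and join each group of connectors into disjoint triangles.

In both cases, the successive hubs visited by the walk killed at $o$ have transition matrix
$$G=(1-r)I+rS,\qquad Se_i=\tfrac45e_{i+1}+\tfrac15e_{i-1},\qquad e_{\pm(n+1)}=0.$$
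The matrix $S$ has $\|S\|\le1$. It is diagonally similar to a symmetric matrix with spectrum in $[-\frac45,\frac45]$.

Attach at most four arms with the same $n,J$ to one sink. Give the sink $Z=3000J4^n$ leaves, and match a rational fraction $\alpha$ of them in pairs. The total degree of the arms is at most $27J4^n\le Z/100$, so $Z\le d_o=d_{\max}\le1.01Z$.

Consider an eigenfunction of the killed walk on an arm, with eigenvalue $|z|>1/2$. The walk restricted to non-hubs has norm at most $1/2$, so the hub values determine the eigenfunction. At a non-hub it equals the average over the adjacent hubs, with $o$ counted as a hub of value $0$, divided by $z$ in the periodic case and by $2z-1$ in the aperiodic case. Thus $z^2$, respectively $2z^2-z$, is an eigenvalue of $G$. The killed spectrum therefore lies in
$$[-1+r/10,\ 1-r/10]\ \text{ (periodic)},\qquad[-1/2,\ 1-r/15]\ \text{ (aperiodic)}.$$
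The leaves of the sink contribute eigenvalues in $[-\frac12,\frac12]$.

Let $\lambda^-$ and $\lambda^+$ be the extreme killed eigenvalues. If $\alpha=1$, or if all arms are periodic, then
$$\lambda^-\le\lambda_{N-1}\le\lambda_2\le\lambda^+,\qquad2-\mu_N\gtrsim\min\{1+\lambda^-,\alpha\}.\tag{19}$$
The first claim is Cauchy interlacing. For the second, let $\mathcal Q(f)=f^{\mathsf T}(D+W)f=\sum_{\{i,j\}}W_{ij}(f_i+f_j)^2$. The triangles at $o$ give $\mathcal Q(f)\ge\alpha Zf_o^2/2$. Let $\chi$ equal $1$ on the hubs and on $o$, and $-1$ elsewhere. Then $\mathcal Q(\chi)\lesssim\alpha Z$. So $f'=f-f_o\chi$ vanishes at $o$ and has $\mathcal Q(f')\lesssim\mathcal Q(f)$. The claim follows from
$$f^{\mathsf T}Df\lesssim f'^{\mathsf T}Df'+Zf_o^2\lesssim\Big(\frac1{1+\lambda^-}+\frac1\alpha\Big)\mathcal Q(f).$$

**Step 2: A mirrored graph.** Take $n=n_B$ and $\alpha=1$. Use two aperiodic arms of rate $r_1$ and two periodic arms of rate $r_2$. Choose $r_1$ and $r_2$ between one half of, and the full value of,
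$$\min\{r_0,\ C_1(\mu+\gamma L^{3/4})\}\qquad\text{and}\qquad C_1(\mu+\nu),$$
respectively. By (19), the gaps are as required.

Let $\mathcal L_+$ consist of the neighbors of hub $0$ in one arm of each type, and let $\mathcal L_-$ be its mirror image. The imbalance is at most $100\cdot2^n\le B$. By antisymmetry, $H^kx$ vanishes at $o$, so on each arm it evolves as the killed walk. For either type of arm, therefore,
$$\Delta_{k-1}\ge\tfrac12\|h_k-h_{k+1}\|,$$
where $h_k$ is the hub part of the law at time $k$ of the killed walk from hub $0$.

*Periodic arm.* Here $h_{2j}=G^je_0$ and $h_{2j+1}=0$. The entry at hub $0$ gives $\Delta_{k-1}\gtrsim(1-r_2)^k$.

Suppose $r_2k\le n/4$ and $j\le k$. With probability at least $3/4$, the unkilled hub walk on $\mathbb Z$ moves at most $n$ times in $j$ steps. Its variance is at most $r_2k$. By Chebyshev's inequality, $G^je_0$ puts mass at least $1/2$ on $O(\sqrt{1+r_2k})$ hubs. Thus $\Delta_{k-1}\gtrsim(1+r_2k)^{-1/4}$. The two bounds imply
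$$K_\gamma\gtrsim\frac{\min\{L,\gamma^{-4}\}+\log(1/\gamma)}{\mu+\nu}.\tag{20}$$

*Aperiodic arm.* Write $r=r_1$. The time between hub visits equals $t\ge2$ with probability $2^{1-t}$, independently of the hubs visited. Hence
$$h_{k+2}=\tfrac12h_{k+1}+\tfrac12Gh_k,\qquad h_0=e_0,\quad h_1=0.$$
Solving gives $h_k-h_{k+1}=(\psi_k^++\psi_k^-)(S)e_0$, where
$$z_\pm(w)=\frac{1\pm\sqrt{9-8r(1-w)}}4,\qquad\psi_k^\pm=\mp\frac{z_\mp(1-z_\pm)z_\pm^k}{z_+-z_-}.$$
For $|w|\le2$ these functions are analytic, $|z_-|\le0.6$, and
$$z_+=1-r(1-w)/3+O(r^2|1-w|^2).$$
Cauchy's estimates give $\|\psi_k^-(S)\|\lesssim0.6^k$, which is $O(\Delta_{k-1})$ by the periodic arm. Hence $\Delta_{k-1}\gtrsim\|\psi_k^+(S)e_0\|$.

The entry of $\psi_k^+(S)e_0$ at hub $0$ is an average of $\psi_k^+$ over the spectrum of $S$. So $\Delta_{k-1}\gtrsim re^{-rk}$.

Now let $rk\le n/10$. The $j$th Taylor coefficient of $\psi_k^+$ is $O(re^{n/5}2^{-j})$. For $j\le n$, the vector $S^je_0$ agrees with its analogue on $\mathbb Z$. Replacing $S$ by that analogue thus costs $O(re^{n/5}2^{-n})$. On $\mathbb Z$ the Fourier symbol is $w=\frac45e^{\mathrm it}+\frac15e^{-\mathrm it}$. For $|t|\le n^{-1/2}$ we have $|z_+|\ge1-Crt^2$, and so $|\psi_k^+|\gtrsim r|t|$. Since $n$ is large, Parseval's identity gives $\Delta_{k-1}\gtrsim rn^{-3/4}$.

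If $C_1(\mu+\gamma L^{3/4})\le r_0$, then $\Lambda=L$, and the last two bounds give
$$K_\gamma\gtrsim\frac{L+\log(1+\mu/\gamma)}{\mu+\gamma L^{3/4}}.$$
This is the first term of $\Phi$. Otherwise $\mu+\gamma\Lambda^{3/4}\gtrsim1$, and the first term of $\Phi$ is at most a constant times the sum of the other two. If $\mu<C_2\nu$, those two terms are supplied by (20).

**Step 3: A nearly bipartite graph.** Let $\mu\ge C_2\nu$. Use one periodic arm with $r\in[10\mu,20\mu]$ and $1\le n\le n_B$. Take $\alpha\in[C_1\nu,2C_1\nu]$, so that $\alpha\le10^{-5}r$. Let $\mathcal L_-=\{o\}$, and let $\mathcal L_+$ consist of $J/2$ leaves of each hub $0,\dots,n$. The imbalance is again at most $100\cdot2^n$, and (19) gives the gaps.

We have $q_1(o)^2=d_o/\sum_id_i\ge0.45$ and $\mathcal Q(\chi)=2\alpha Z\le\alpha\chi^{\mathsf T}D\chi$. Hence $\lambda_N\le-1+\alpha$. Since $1+\lambda_{N-1}\ge r/10$, the unit vector along $D^{1/2}\chi$ is within $\sqrt{10\alpha/r}\le0.01$ of the span of $q_N$. It follows that $q_N(o)^2\ge0.4$.

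Put $u_t=[H^t]_{oo}$ for $t\ge0$ and $u_t=0$ for $t<0$. Let $v_t=(-1)^t(u_t-u_{t+1})$, which is nonnegative for $t<0$. The eigenvalues in $(0,1)$ are at most $|\lambda_N|$ and carry weight at most $0.15$ at $o$. Therefore $v_t\ge\frac14(1-\alpha)^t$ for $t\ge0$.

The hitting time $\tau$ of $o$ from $p_+$ is odd, so
$$\Delta_k\ge|[a_k]_o|=v_k+\mathbb E\,v_{k-\tau}.\tag{21}$$
The first term gives $K_\gamma\gtrsim\nu^{-1}\log(1/\gamma)$. It also shows that $\Delta_k>\gamma$ for $k\le2/\alpha$.

For the second term, note that
$$\Pr\{\tau=2j+3\}\ge\frac{4r}{5(n+1)}\sum_{i=0}^n[G^j]_{ni}.$$
The sum is the probability that the hub walk with reversed drift, started at $n$, survives $j$ steps and ends in $[0,n]$. That walk ever reaches $n+1$ with probability at most $1/4$. If $rj\le n/4$, it moves more than $n$ times with probability at most $1/4$. So every odd time in $[3,n/(2r)]$ has probability at least $cr/n$. By (21),
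$$\Delta_k\gtrsim\Pr\{k-1/\alpha\le\tau\le k\}\gtrsim\frac\mu{n\nu}\qquad\text{for }\frac2\alpha\le k\le\frac n{2r}.$$
Take $n=\min\{n_B,\lfloor c\mu/(\gamma\nu)\rfloor\}$ with $c$ small. Then $K_\gamma\gtrsim\mu^{-1}\min\{L,\mu/(\gamma\nu)\}$. Together with (20), this supplies the last two terms of $\Phi$.

In all cases, one of the graphs of Steps 2 and 3 has $K_\gamma\gtrsim\Phi$.

**Step 4: A weighted graph.** If $L\gamma^4<1$, then $\Psi\lesssim L=\Lambda\lesssim\Phi$ and we are done. Otherwise put
$$R=16+L\gamma^4,\qquad n=\lfloor2\log(B/5)/\log R\rfloor\asymp\Psi.$$
Take two paths on $-n-1,\dots,n+1$, with weight $R^i$ on the edge $\{i,i+1\}$. Identify their four endpoints as $o$, and attach at $o$ a triangle with edge weights $R^n$. Give the two nodes $0$ opposite labels. The imbalance is at most $5R^{n/2}\le B$.

Since $2\sqrt R/(R+1)\le1/2$, the killed spectrum lies in $[-\frac12,\frac12]$. The total degree is $O(R^n)$. The proof of (19), with $\chi=\mathbf 1$, $Z=R^n$ and $\alpha=1$, therefore bounds both gaps below by an absolute constant.

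For $k<n$, the restriction of $H^kx$ to the positively labeled path is the law of a sum of $k$ independent $\pm1$ steps, each of variance at most $4/R$. By parity, its support is disjoint from that of the next step. Chebyshev's inequality gives $\Delta_k\gtrsim(1+k/R)^{-1/4}$. Since $R\gamma^{-4}\ge L$, we conclude that $K_\gamma\gtrsim\min\{n,R\gamma^{-4}\}\gtrsim\Psi$.

Either this graph or the unweighted example above has $K_\gamma\gtrsim\Phi+\Psi$. ∎
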